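# On complementary optimality conditions without safeguards: definable conic constraints and geometric penalty growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani, Gómez, Haeser, Mito and Ramos proved that feasible limit points of the safeguarded Augmented Lagrangian method for nonlinear conic programming satisfy the Approximate Gradient Projection (AGP) condition and, under a generalized Łojasiewicz inequality, the Complementary Approximate Karush-Kuhn-Tucker (CAKKT) condition. We show that the safeguard can be dropped when the iterates are bounded and the constraints are definable in an o-minimal structure. Subproblems are solved only to approximate stationarity, and no constraint qualification is assumed. With the classical multiplier update and the usual penalty rule, either the linearized constraints are inconsistent at some limit point, or all limit points are feasible and satisfy a condition strictly stronger than CAKKT.

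Geometric growth of the penalty is what replaces the safeguard. For prescribed nondecreasing penalty parameters whose consecutive ratios have a limit, the feasible limits of convergent runs are CAKKT for all problems with definable constraints if, and only if, that limit exceeds one. Moreover, definability cannot be replaced by the Łojasiewicz inequality, under which even AGP may fail.

**Key words:** Nonlinear conic optimization, Augmented Lagrangian methods, Sequential optimality conditions, O-minimal structures.

## 1 Introduction

This paper concerns the *nonlinear conic programming* problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x),\qquad \text{subject to}\ \ G(x)\in\mathcal K. \tag{NCP}$$

Here $\mathcal K$ is a nonempty closed convex cone in a Euclidean space $\mathbb E$, and $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb E$ are of class $C^1$. We write $\Omega$ for the feasible set. Nonlinear programming (NLP), second-order cone programming and semidefinite programming are instances of (NCP).

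When no constraint qualification holds, the quality of a limit point of an algorithm is measured by *sequential optimality conditions*, such as AKKT [3], AGP [18] and CAKKT [7]. Andreani, Gómez, Haeser, Mito and Ramos [2] extended these conditions to (NCP). Their Theorems 4.1 and 4.2 state that feasible limit points of an Augmented Lagrangian method satisfy AGP, and also CAKKT if the infeasibility measure obeys a generalized Łojasiewicz inequality. Their method is *safeguarded*: the multiplier estimates that enter the subproblems are confined to a fixed compact set. Both proofs rely on this.

Related and later work has sharpened the conclusions for the safeguarded method. Complementarity measured by the Jordan product is treated in [1, 6]. For NLP, the limit points are characterized in [4], and the computed multipliers are bounded under error bound or Polyak-Łojasiewicz conditions [5, 15].

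Less is known when the safeguard is relaxed. Birgin, De Marchi and Mehlitz [8], building on [11], let it grow more slowly than the square root of the penalty parameter and obtain AKKT points in NLP. For the classical update, which has no safeguard, Birgin, Haeser, Maculan and Mallma Ramirez [9] obtain KKT points in NLP under a condition of quasinormality type. Kanzow and Steck [16] show that the classical method can fail where the safeguarded one succeeds. We know of no AGP or CAKKT theorem for the classical update with merely stationary subproblem solutions and no constraint qualification, even in NLP.

We prove such a theorem. Our results are as follows.

1. Suppose that the constraints are definable (for instance, $G$ analytic and $\mathcal K$ semialgebraic) and that the iterates are bounded. Then, with or without a safeguard, either some limit point has inconsistent linearized constraints, or all limit points are feasible and satisfy a condition strictly stronger than CAKKT (Theorem 4.4). For convex constraints with $\Omega\neq\emptyset$, bounded iterates always give the second outcome, for every cone.
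2. In the second outcome, for semialgebraic constraints and the classical update, the multipliers are $O(\rho_k^\gamma)$ with $\gamma<1/2$, where $\rho_k$ is the penalty parameter. The complementarity residual exceeds $\epsilon$ in only $O(\log^2(1/\epsilon))$ iterations (Theorem 4.6).
3. Geometric growth of the penalty is needed. There is one polynomial problem on which, for *every* nondecreasing sequence with $\rho_{k+1}/\rho_k\to1$, some run of the classical method converges to a feasible point that is not CAKKT (Theorem 5.1).
4. Theorems 4.1 and 4.2 of [2] both become false if the safeguard is simply deleted, even for convergent iterates (Example 5.1).

The proof combines two estimates. The first is a Łojasiewicz inequality that survives shifts of the constraint almost as large as the residual itself. It implies that a multiplier of size $\sqrt{\rho_k}$ or more can grow only by a factor $1+o(1)$ in one iteration. The second extends this bound to a whole stretch of iterations with constant penalty. Since $\sqrt{\rho_k}$ gains a fixed factor between stretches, it outgrows the multipliers.

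Section 2 collects background. Section 3 introduces the optimality condition and the shifted inequality. Section 4 contains the algorithm and its convergence theory, and Section 5 the counterexamples. Section 6 derives the KKT conditions under an error bound, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and convex analysis background

We denote by $\mathcal K^\circ$ the polar cone and by $\Pi$ the orthogonal projection. Moreau's decomposition writes each $w\in\mathbb E$ as the orthogonal sum $\Pi_{\mathcal K}(w)+\Pi_{\mathcal K^\circ}(w)$. Thus $\operatorname{dist}_{\mathcal K}(w)=\|\Pi_{\mathcal K^\circ}(w)\|$. The function $\frac12\operatorname{dist}_{\mathcal K}^2$ is $C^1$ with gradient $\Pi_{\mathcal K^\circ}$. Put

$$d(x):=\operatorname{dist}_{\mathcal K}(G(x)),\qquad \Psi(x):=\tfrac12 d(x)^2,$$

so that $\nabla\Psi(x)=DG(x)^*\Pi_{\mathcal K^\circ}(G(x))$.

The constraints are *convex* if $\langle\Lambda,G(\cdot)\rangle$ is convex for every $\Lambda\in\mathcal K^\circ$. The *error bound* holds at $\bar x\in\Omega$ if, for some $\kappa>0$, we have $\operatorname{dist}_\Omega(x)\le\kappa d(x)$ near $\bar x$.

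We call $x$ *linearly infeasible* if there is $u\in\mathcal K^\circ$ with

$$DG(x)^*u=0\quad\text{and}\quad\langle u,G(x)\rangle>0. \tag{1}$$

In that case $G(x)+DG(x)p\notin\mathcal K$ for all $p\in\mathbb R^n$, and in particular $x\notin\Omega$. Infeasible stationary points of $\Psi$ are linearly infeasible, with $u=\Pi_{\mathcal K^\circ}(G(x))$.

### 2.2 Sequential optimality conditions

Let $\bar x\in\Omega$. Each of the following conditions from [2] asks for sequences $x^k\to\bar x$ and $\{\Lambda^k\}\subset\mathcal K^\circ$ with

$$\nabla f(x^k)+DG(x^k)^*\Lambda^k\to0, \tag{2}$$

together with a form of complementarity:

- **AKKT:** there is $y^k\to0$ with $G(x^k)+y^k\in\mathcal K$ and $\langle\Lambda^k,G(x^k)+y^k\rangle=0$;
- **TAKKT:** $\langle\Lambda^k,G(x^k)\rangle\to0$;
- **AGP:** $\langle\Lambda^k,\Pi_{\mathcal K}(G(x^k))\rangle\to0$;
- **CAKKT:** $\langle\Lambda^k,\Pi_{\mathcal K}(G(x^k))\rangle\to0$ and $\langle\Lambda^k,\Pi_{\mathcal K^\circ}(G(x^k))\rangle\to0$.

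CAKKT implies the other three [2]. The *generalized Łojasiewicz inequality* of [2, 7] holds at $\bar x$ if, near $\bar x$,

$$\Psi(x)\le\psi(x)\|\nabla\Psi(x)\|,\qquad\text{where }\psi(x)\to0\text{ as }x\to\bar x. \tag{3}$$

### 2.3 Definable constraints

We say that the constraints are *definable* if there is an o-minimal structure on the real field in which $\mathcal K$ and the restriction of $G$ to each closed ball are definable; see [12]. Nothing is required of $f$ beyond being $C^1$.

This covers analytic or semialgebraic $G$ with semialgebraic $\mathcal K$, such as polyhedral, second-order, semidefinite, copositive and Euclidean distance matrix cones. In these cases the structure can be taken to be *polynomially bounded*. The exponential cone is covered by the structure $\mathbb R_{\mathrm{an,exp}}$, which is not polynomially bounded.

We use the following standard facts [12].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
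- A definable family of nonempty sets has a definable selection.
- A definable function $g:(0,1)\to\mathbb R$ is $C^1$ on some interval $(0,r_1)$, has a definable derivative there, and has a limit in $[-\infty,\infty]$ at $0$.
- In a polynomially bounded structure, a positive definable $g$ satisfies $g(r)\sim cr^a$ as $r\downarrow0$, for some $c>0$ and $a\in\mathbb R$ [19].

## 3 A stronger optimality condition and a shifted Łojasiewicz inequality

### 3.1 Complementarity in norm

**Definition 3.1 (NCAKKT).** A point $\bar x\in\Omega$ satisfies the *norm-complementary AKKT* condition if it satisfies AKKT with sequences such that $\|\Lambda^k\|\,\|y^k\|\to0$.

This estimate is implicit in the penalty arguments of [2, 7]. We name it because it controls several measures of complementarity at once.

**Proposition 3.1.** *Every local minimizer of (NCP) satisfies NCAKKT. Moreover, NCAKKT sequences have the following properties.*

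*(a) They are CAKKT sequences.*

*(b) If $\mathcal K$ is a symmetric cone with Jordan product $\circ$, then $\Lambda^k\circ G(x^k)\to0$.*

*(c) If $\mathcal K$ is the cone of negative semidefinite $m\times m$ matrices, then $\lambda_i(\Lambda^k)\lambda_i(G(x^k))\to0$ for all $i$, with eigenvalues in increasing order.*

*Proof.* For the first claim we follow [2, Theorem 3.2]. Let $x^k$ minimize $f+\frac12\|\cdot-\bar x\|^2+k\Psi$ on a small closed ball around the local minimizer $\bar x$. Then $x^k\to\bar x$ and $k\Psi(x^k)\le f(\bar x)-f(x^k)\to0$. Take $y^k=-\Pi_{\mathcal K^\circ}(G(x^k))$ and $\Lambda^k=-ky^k$. Fermat's rule gives (2), and $\|\Lambda^k\|\|y^k\|=2k\Psi(x^k)$.

Now take any NCAKKT sequences and put $Z^k=G(x^k)+y^k$. Each expression in (a)–(c) vanishes when $G(x^k)$ is replaced by $Z^k$. In (b) this holds because orthogonal elements of $\mathcal K$ and $-\mathcal K$ have zero Jordan product. In (c) it holds because $\operatorname{rank}\Lambda^k+\operatorname{rank}Z^k\le m$. Projections and ordered eigenvalues are Lipschitz, and $\circ$ is bilinear. Hence each expression is $O(\|\Lambda^k\|\|y^k\|)$. ∎

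**Example 3.1 (CAKKT does not imply NCAKKT).** Minimize $x_2$ subject to $(x_1,-x_1,x_1x_2)\in\mathbb R^3_-$. The origin is CAKKT, with $x^k=(-1/k,0)$ and $\Lambda^k=(0,0,k)$. All products $\Lambda_i^kG_i(x^k)$ vanish, so the Jordan product version holds too. For arbitrary AKKT sequences, however, (2) gives $\Lambda_3^kx_1^k\to-1$, while $\|y^k\|\ge d(x^k)\ge|x_1^k|$. Thus $\liminf\|\Lambda^k\|\|y^k\|\ge1$.

### 3.2 The shifted inequality

For $\theta\in(0,1)$ and $x\in\mathbb R^n$, define

$$\mathcal U_\theta(x):=\{u\in\mathbb E:\ u=\Pi_{\mathcal K^\circ}(G(x)+s)\text{ for some }s\text{ with }\|s\|\le\theta\|u\|\}.$$

For such $u$ and $s$ we have $\|u\|=\operatorname{dist}_{\mathcal K}(G(x)+s)$ and $\langle u,G(x)+s\rangle=\|u\|^2$. Therefore

$$(1-\theta)\|u\|\le d(x)\le2\|u\|\qquad\text{and}\qquad\langle u,G(x)\rangle\ge(1-\theta)\|u\|^2. \tag{4}$$

**Definition 3.2 (SŁ).** A point $\bar x\in\Omega$ satisfies the *shifted Łojasiewicz inequality* if, for all $\theta\in(0,1)$ and $\eta>0$, there is a neighborhood of $\bar x$ on which

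$$\|u\|^2\le\eta\|DG(x)^*u\|\qquad\text{for all }u\in\mathcal U_\theta(x). \tag{5}$$

Taking $s=0$ shows that SŁ implies (3). The next proof follows a curve on which the gradient is smallest, an idea due to Kurdyka [17]. The additional observation is that a definable shift bounded by $\theta r$ has asymptotic speed at most $\theta$.

**Theorem 3.2.** *Assume that the constraints are definable. Let $X$ be a closed ball and $\theta\in(0,1)$.*

*(a) For every $\eta>0$ there is $r_0>0$ such that $\|u\|^2\le\eta\|DG(x)^*u\|$ whenever $x\in X$, $u\in\mathcal U_\theta(x)$ and $\|u\|\le r_0$. In particular, every feasible point satisfies SŁ.*

*(b) If the structure is polynomially bounded, there are $q\in[1,2)$ and $r_0>0$ such that $\|u\|^q\le\|DG(x)^*u\|$ whenever $x\in X$, $u\in\mathcal U_\theta(x)$ and $\|u\|\le r_0$.*

*Proof.* The compact sets

$$A_r:=\{(x,s,u):\ x\in X,\ u=\Pi_{\mathcal K^\circ}(G(x)+s),\ \|u\|=r,\ \|s\|\le\theta r\},\qquad r>0,$$

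form a definable family. If they are empty for all small $r$, the inequalities are trivial. Otherwise they are nonempty for all small $r$, and we let $\varphi(r)$ be the minimum of $\|DG(x)^*u\|$ on $A_r$.

Select minimizers $(x(r),s(r),u(r))$ definably. This curve is $C^1$ for small $r$. Differentiating the identity $\frac12r^2=\frac12\operatorname{dist}_{\mathcal K}^2(G(x(r))+s(r))$ gives

$$r=\langle DG(x)^*u,x'\rangle+\langle u,s'\rangle\le\varphi(r)\|x'(r)\|+r\|s'(r)\|. \tag{6}$$

Each coordinate of $s'(r)$ has a limit in $[-\infty,\infty]$ as $r\downarrow0$. Since $s(r)\to0$, L'Hôpital's rule shows that the corresponding coordinate of $s(r)/r$ has the same limit. As $\|s(r)/r\|\le\theta$, the vector $s'(r)$ converges and $\lim\|s'(r)\|\le\theta$.

Each coordinate of $rx'(r)$ also has a limit in $[-\infty,\infty]$. If one of these limits were nonzero, then $x_i'(r)$ would have constant sign and absolute value at least $c/r$ near $0$, for some $c>0$. This would make $x_i(r)$ unbounded. Hence $rx'(r)\to0$.

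By (6), $\frac{1-\theta}2r\le\varphi(r)\|x'(r)\|$ for small $r$. Thus $\varphi(r)>0$ and

$$\frac{r^2}{\varphi(r)}\le\frac{2}{1-\theta}\,r\|x'(r)\|\to0.$$

This proves the inequality in (a). SŁ follows by centering $X$ at a feasible point and using the first bound in (4).

In (b), we have $r^2/\varphi(r)\sim cr^a$, and necessarily $a>0$. Take $q=2-\min\{1,a/2\}$. ∎

The inequality also holds in two situations where the cone is arbitrary.

**Proposition 3.3.** *A point $\bar x\in\Omega$ satisfies SŁ if the constraints are convex, or if the error bound holds at $\bar x$. In the latter case, for each $\theta\in(0,1)$ and all $x$ near $\bar x$,*

$$\|u\|\le\frac{4\kappa}{1-\theta}\|DG(x)^*u\|\qquad\text{for all }u\in\mathcal U_\theta(x). \tag{7}$$

*Proof.* Let $u\in\mathcal U_\theta(x)$. For $z\in\Omega$ we have $\langle u,G(z)\rangle\le0$, so (4) gives

$$(1-\theta)\|u\|^2\le\langle u,G(x)-G(z)\rangle.$$

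In the convex case take $z=\bar x$. The right-hand side is then at most $\|DG(x)^*u\|\|x-\bar x\|$, which gives SŁ.

Under the error bound, let $z$ be a point of $\Omega$ nearest to $x$. Then $\|x-z\|\le2\kappa\|u\|$ by (4). For $x$ near $\bar x$, continuity of $DG$ gives

$$\|G(x)-G(z)-DG(x)(x-z)\|\le\tfrac{1-\theta}{4\kappa}\|x-z\|.$$

Hence $(1-\theta)\|u\|^2\le2\kappa\|u\|\|DG(x)^*u\|+\frac{1-\theta}2\|u\|^2$, which is (7). Since $\|u\|\le d(x)/(1-\theta)\to0$ as $x\to\bar x$, SŁ follows. ∎

## 4 An Augmented Lagrangian algorithm

The Powell-Hestenes-Rockafellar Augmented Lagrangian is

$$L_\rho(x,\Lambda):=f(x)+\frac\rho2\left[\left\|\Pi_{\mathcal K^\circ}\!\left(G(x)+\frac\Lambda\rho\right)\right\|^2-\left\|\frac\Lambda\rho\right\|^2\right].$$

---

**Algorithm 1** (Augmented Lagrangian with optional safeguard)

*Inputs:* tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$; parameters $\tau>1$, $\sigma\in(0,1)$ and $\rho_0>0$; a function $b:(0,\infty)\to[0,\infty)$ with $b(\rho)=o(\sqrt\rho)$ as $\rho\to\infty$; and $\widehat\Lambda^0\in\mathcal K^\circ$. Set $\|V^{-1}\|=\infty$.

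For $k=0,1,\dots$:

1. Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\widehat\Lambda^k)\|\le\varepsilon_k$.
2. Set $\Lambda^k:=\Pi_{\mathcal K^\circ}(\widehat\Lambda^k+\rho_kG(x^k))$ and $V^k:=(\widehat\Lambda^k-\Lambda^k)/\rho_k$.
3. Choose either $\rho_{k+1}\ge\tau\rho_k$ or $\rho_{k+1}=\rho_k$. The second choice is allowed only if $\|V^k\|\le\sigma\|V^{k-1}\|$.
4. Choose $\widehat\Lambda^{k+1}\in\mathcal K^\circ$ with
$$\|\widehat\Lambda^{k+1}\|\le\max\{b(\rho_{k+1}),\|\Lambda^0\|,\dots,\|\Lambda^k\|\}. \tag{8}$$

---

Every run of the safeguarded algorithm of [2] is a run of Algorithm 1 with constant $b$. Estimates of the elastic type [8] correspond to $b(\rho)=c\rho^\beta$ with $\beta<1/2$. Our main interest is the *classical update* $\widehat\Lambda^{k+1}=\Lambda^k$, which satisfies (8) with $b=0$.

Steps 1 and 2 and Moreau's decomposition give

$$\|\nabla f(x^k)+DG(x^k)^*\Lambda^k\|\le\varepsilon_k,\qquad G(x^k)+V^k\in\mathcal K,\qquad\langle\Lambda^k,G(x^k)+V^k\rangle=0. \tag{9}$$

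In particular $d(x^k)\le\|V^k\|$. Define the residual

$$R_k:=(1+\|\Lambda^k\|)\|V^k\|.$$

If $x^k\to\bar x$ and $R_k\to0$ along a subsequence, then $\bar x$ is feasible and satisfies NCAKKT with $y^k=V^k$.

Put $u^k:=\Lambda^k/\rho_k$. On any set of indices where $x^k$ is bounded, there is $M>0$ such that

$$\|DG(x^k)^*u^k\|\le M/\rho_k. \tag{10}$$

Moreover, taking $s=\widehat\Lambda^k/\rho_k$ shows that

$$\|\widehat\Lambda^k\|\le\theta\|\Lambda^k\|\quad\Longrightarrow\quad u^k\in\mathcal U_\theta(x^k). \tag{11}$$

We first dispose of bounded penalty parameters.

**Lemma 4.1.** *If $\{\rho_k\}$ is bounded, then $\{\Lambda^k\}$ is bounded and $R_k=O(\sigma^k)$.*

*Proof.* For large $k$, $\rho_k$ equals a constant $\varrho$, so Step 3 gives $\|V^k\|=O(\sigma^k)$. Let $S_k:=\max\{b(\varrho),\|\Lambda^0\|,\dots,\|\Lambda^{k-1}\|\}$. By (8) and Step 2, $S_{k+1}\le S_k+\varrho\|V^k\|$ for large $k$. Hence $\{S_k\}$ is bounded. ∎

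The next theorem treats estimates that are controlled in advance. It contains Theorems 4.1 and 4.2 of [2].

**Theorem 4.2.** *Let $x^k\to\bar x\in\Omega$ along an infinite set $I$, and suppose that $\|\widehat\Lambda^k\|\le b(\rho_k)$ for $k\in I$. Then $\bar x$ satisfies AGP. It satisfies NCAKKT if SŁ holds at $\bar x$, or if $b$ is bounded and (3) holds.*

*Proof.* By Lemma 4.1 and Proposition 3.1, we may assume $\rho_k\to\infty$. All limits are taken along $I$.

Let $s=\widehat\Lambda^k/\rho_k$. Write the Moreau decompositions $G(x^k)=p+v$ and $G(x^k)+s=P+u^k$, with $p,P\in\mathcal K$. Then $s=(P-p)+(u^k-v)$, and

$$0\le-\langle p,u^k\rangle\le-\langle p,u^k\rangle-\langle P,v\rangle=\langle P-p,u^k-v\rangle\le\tfrac14\|s\|^2.$$

Thus $|\langle\Lambda^k,\Pi_{\mathcal K}(G(x^k))\rangle|\le\|\widehat\Lambda^k\|^2/(4\rho_k)\to0$, which is AGP.

For NCAKKT it suffices to show that $\|\Lambda^k\|=o(\sqrt{\rho_k})$, since then $R_k\to0$.

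Assume SŁ and fix $\eta>0$. For large $k$, either $\|\Lambda^k\|<2b(\rho_k)$, or (5), (10) and (11) with $\theta=1/2$ give $\|\Lambda^k\|^2\le\eta M\rho_k$. This proves the estimate.

In the remaining case we use the argument of [2]. Nonexpansiveness gives $\|\Lambda^k-\rho_k\Pi_{\mathcal K^\circ}(G(x^k))\|\le\|\widehat\Lambda^k\|=O(1)$. So $\rho_k\nabla\Psi(x^k)$ is bounded by (10), and (3) gives $\rho_kd(x^k)^2\to0$. Hence $\|\Lambda^k\|\le\rho_kd(x^k)+O(1)=o(\sqrt{\rho_k})$. ∎

For the classical update no bound on $\widehat\Lambda^k$ is given, and one must be derived. Define

$$\Gamma(\theta):=\inf_{N\in\mathbb N}\ \frac1\theta\left(\theta^{-N}+\Big(1+\frac1\theta\Big)\frac{\sigma^N}{1-\sigma}\right)\ge1.$$

For each $N$ we have $\limsup_{\theta\uparrow1}\Gamma(\theta)\le1+2\sigma^N/(1-\sigma)$. Therefore $\Gamma(\theta)\to1$ as $\theta\uparrow1$.

**Lemma 4.3.** *Let $\gamma,c>0$ and $\theta\in(0,1)$ satisfy $\Gamma(\theta)<\tau^\gamma$. Suppose that $\rho_k\to\infty$ and that, for all large $k$,*

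$$\|\Lambda^k\|\le\max\{\theta^{-1}\|\widehat\Lambda^k\|,\ c\rho_k^\gamma\}\qquad\text{and}\qquad b(\rho_k)\le c\rho_k^\gamma. \tag{12}$$

*Then $\max\{\|\Lambda^k\|,\|\widehat\Lambda^k\|\}\le\Gamma(\theta)c\rho_k^\gamma$ for all large $k$.*

*Proof.* Split $\mathbb N$ into the maximal intervals $J_0,J_1,\dots$ on which $\rho_k$ is constant. These intervals are finite, and the corresponding values satisfy $\varrho_i\ge\tau\varrho_{i-1}$. Let $A_i:=\max\{\|\Lambda^k\|:k\le\max J_i\}$.

Fix a large $i$ and write $J_i=\{k_0,\dots,k_0+L\}$. Put

$$S_0:=\max\{A_{i-1},c\varrho_i^\gamma\},\qquad S_{j+1}:=\max\{S_j,\|\Lambda^{k_0+j}\|\}\quad(0\le j\le L).$$

By (8), $\|\widehat\Lambda^{k_0+j}\|\le S_j$. Hence (12) and Step 2 give, respectively,

$$S_{j+1}\le\theta^{-1}S_j\qquad\text{and}\qquad S_{j+1}\le S_j+\varrho_i\|V^{k_0+j}\|. \tag{13}$$

We also have $\varrho_i\|V^{k_0}\|\le\|\widehat\Lambda^{k_0}\|+\|\Lambda^{k_0}\|\le(1+\theta^{-1})S_0$. The test in Step 3 succeeds at every index of $J_i$ except possibly the last, so

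$$\varrho_i\|V^{k_0+j}\|\le\sigma^j(1+\theta^{-1})S_0\qquad(0\le j<L).$$

Fix $N$. Use the first inequality of (13) for $j<\min\{N,L\}$, the second for $N\le j<L$, and the first again for $j=L$. Taking the infimum over $N$ gives $A_i\le S_{L+1}\le\Gamma(\theta)S_0$.

With $a_i:=A_i/\varrho_i^\gamma$, it follows that

$$a_i\le\max\{\Gamma(\theta)\tau^{-\gamma}a_{i-1},\ \Gamma(\theta)c\}.$$

Since $\Gamma(\theta)\tau^{-\gamma}<1$, we get $a_i\le\Gamma(\theta)c$ for all large $i$. This bounds $\|\Lambda^k\|$, and (8) then bounds $\|\widehat\Lambda^k\|$. ∎

We can now prove the main result.

**Theorem 4.4.** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm 1. Assume that the constraints are definable or, more generally, that every feasible limit point satisfies SŁ. Then exactly one of the following holds.*

*(i) Some limit point is linearly infeasible.*

*(ii) $R_k\to0$ along the whole sequence. Hence every limit point is feasible and satisfies NCAKKT, and therefore CAKKT and AGP.*

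*In case (ii), if $\rho_k\to\infty$, then $\|\Lambda^k\|=o(\sqrt{\rho_k})$.*

*Proof.* By Theorem 3.2, it is enough to work under SŁ. The two alternatives exclude each other. Assume that (i) fails. By Lemma 4.1, we may assume $\rho_k\to\infty$. Fix $\theta$ with $\Gamma(\theta)<\sqrt\tau$, and let $c>0$ be arbitrary.

We claim that (12) holds with $\gamma=1/2$ for all large $k$. Its second part follows from $b(\rho)=o(\sqrt\rho)$. Suppose that its first part fails infinitely often. At those indices, (11) gives

$$u^k\in\mathcal U_\theta(x^k)\qquad\text{and}\qquad\rho_k\|u^k\|^2>c^2. \tag{14}$$

These $u^k$ are bounded by (4), so along a subsequence $(x^k,u^k)\to(\bar x,\bar u)$ with $\bar u\in\mathcal K^\circ$. By (10) and (4),

$$DG(\bar x)^*\bar u=0,\qquad\langle\bar u,G(\bar x)\rangle\ge(1-\theta)\|\bar u\|^2,\qquad d(\bar x)\le2\|\bar u\|.$$

Since (i) fails, $\bar u=0$, and so $\bar x$ is feasible. Apply SŁ at $\bar x$ with $\eta=c^2/M$. Together with (10), it gives $\rho_k\|u^k\|^2\le c^2$ far along the subsequence. This contradicts (14) and proves the claim.

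Lemma 4.3 now applies for every $c>0$ with the same $\theta$. Thus $\|\Lambda^k\|$ and $\|\widehat\Lambda^k\|$ are $o(\sqrt{\rho_k})$. It follows that $\|V^k\|=o(1/\sqrt{\rho_k})$ and $R_k\to0$. ∎

Alternative (i) is the counterpart of convergence to an infeasible stationary point of $\Psi$ in the safeguarded method [2, Proposition 4.3]. The next result gives two ways to exclude it. The second is a familiar device; see [8, 13].

**Corollary 4.5.** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm 1. Alternative (ii) holds in each of the following cases.*

*(a) The constraints are convex and $\Omega\ne\emptyset$.*

*(b) The constraints are definable and $\sup_kL_{\rho_k}(x^k,\widehat\Lambda^k)<\infty$.*

*Proof.* (a) SŁ holds by Proposition 3.3. If (1) held, the convex function $\langle u,G(\cdot)\rangle$ would have a positive minimum. But this function is nonpositive on $\Omega$.

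(b) We may assume $\rho_k\to\infty$. Since

$$L_{\rho_k}(x^k,\widehat\Lambda^k)=f(x^k)+\frac{\|\Lambda^k\|^2-\|\widehat\Lambda^k\|^2}{2\rho_k},$$

there is $C>0$ with $\|\Lambda^k\|^2\le\|\widehat\Lambda^k\|^2+C\rho_k$. Fix $\theta$ with $\Gamma(\theta)<\sqrt\tau$. Then (12) holds with $\gamma=1/2$ and $c^2=C/(1-\theta^2)$. Lemma 4.3 gives $V^k\to0$, which excludes (i). ∎

The bound in (b) can be enforced with a descent method when a feasible point $z$ is known, because $L_\rho(z,\Lambda)\le f(z)$ for all $\rho$ and $\Lambda$.

The same argument gives rates.

**Theorem 4.6.** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm 1 whose limit points are all feasible. Consider the estimates*

$$\|\Lambda^k\|=O(\rho_k^\gamma),\qquad\|V^k\|=O(\rho_k^{\gamma-1}),\qquad R_k=O(\rho_k^{2\gamma-1}). \tag{15}$$

*(a) If the constraints are definable in a polynomially bounded structure and $b(\rho)=O(\rho^\beta)$ for some $\beta<1/2$, then (15) holds for some $\gamma\in(0,1/2)$.*

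*(b) If the error bound holds at every limit point and $b$ is bounded, then (15) holds for every $\gamma\in(0,1/2)$.*

*In both cases, the number of indices with $R_k>\epsilon$ is $O(\log^2(1/\epsilon))$ as $\epsilon\downarrow0$. The constants may depend on the run.*

*Proof.* By Lemma 4.1, we may assume $\rho_k\to\infty$.

In (a), fix $\theta$ with $\Gamma(\theta)<\tau^{1/4}$. Take $q$ from Theorem 3.2(b) for a ball containing the iterates, and set $\gamma=\max\{1/4,\beta,1-1/q\}$.

In (b), given $\gamma$, fix $\theta$ with $\Gamma(\theta)<\tau^\gamma$ and set $q=1$. Cover the compact set of limit points by finitely many open sets on which (7) holds.

In both cases $d(x^k)\to0$. Using (4), we obtain a constant $C$ such that $\|u\|^q\le C\|DG(x^k)^*u\|$ for all large $k$ and all $u\in\mathcal U_\theta(x^k)$. By (10) and (11), for large $k$,

$$\|\Lambda^k\|\le\max\{\theta^{-1}\|\widehat\Lambda^k\|,\ (CM)^{1/q}\rho_k^{1-1/q}\}.$$

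Thus (12) holds for some $c$, and Lemma 4.3 gives (15).

For the count, use the intervals $J_i$ from the proof of Lemma 4.3. Since $\varrho_i\ge\tau^i\rho_0$, only $O(\log(1/\epsilon))$ of them contain an index with $R_k>\epsilon$. Within $J_i=\{k_0,\dots,k_0+L\}$, (15) and Step 3 give $R_{k_0+j}\le C'\sigma^j$ for $j<L$, with $C'$ independent of $i$. So each interval contributes $O(\log(1/\epsilon))$ indices. ∎

Iteration counts of this order are known for approximate KKT tests in the safeguarded and elastic methods [8, 10]. Here the residual includes the size of the multiplier, and no safeguard is needed.

## 5 Sharpness of the hypotheses

The first two constructions in this section multiply a constraint by a factor involving the objective variable. This device comes from the counterexample in [7].

### 5.1 The growth of the penalty parameter

By the *classical method with schedule $\{\rho_k\}$* we mean Steps 1 and 2 of Algorithm 1, with $\widehat\Lambda^{k+1}=\Lambda^k$ and with the positive parameters $\rho_k$ prescribed in advance. Put $T_k:=\rho_0+\dots+\rho_k$ and $T_{-1}:=0$.

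**Theorem 5.1.** *Consider the problem in $x=(t,w,y,z)\in\mathbb R^4$, with $\mathcal K=\{0\}\subset\mathbb R^2$,*

$$\text{Minimize }\ z,\qquad\text{subject to }\ (1-yz)H(t,w)=0,\qquad H(t,w):=(2t^2-3w^2,\ 2w^3-t^4).$$

*The origin is feasible and satisfies neither TAKKT nor CAKKT. For every schedule with $T_k\to\infty$ and $\rho_k/T_k\to0$, some run of the classical method converges to the origin, with every $x^k$ exactly stationary for its subproblem.*

*Proof.* Along any sequences satisfying (2) at the origin, the $z$-component gives $y\langle\Lambda,H\rangle\to1$ with $y\to0$. Hence $|\langle\Lambda,G\rangle|\to\infty$. So TAKKT fails, and therefore CAKKT fails.

*Two kinds of steps.* Let $\Lambda=\mu(\phi,1)$ with $\mu,\phi>0$. The function $\langle\Lambda,H(\cdot)\rangle$ has the following two critical points:

| Type | $(t,w)$ | $H(t,w)$ | $\langle\Lambda,H\rangle$ |
|---|---|---|---|
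| A | $(\sqrt\phi,0)$ | $(2\phi,-\phi^2)$ | $\mu\phi^2$ |
| B | $(0,\phi)$ | $(-3\phi^2,2\phi^3)$ | $-\mu\phi^3$ |

We will switch between them. Both types of step increase the auxiliary Euclidean norm defined by $|(\xi,\mu)|_*^2:=\frac35\xi^2+\mu^2$. Note that $\mu\le|\Lambda|_*\le\frac43\mu$ when $\phi\le1$.

*Construction.* Choose a nonincreasing sequence $\delta_k\in(0,1/2]$, $k\ge-1$, tending to zero so slowly that

$$\delta_k^3T_{k-1}/\rho_k\to\infty\qquad\text{and}\qquad\delta_k^6T_k\to\infty.$$

Choose $Q>0$ with $\frac34(Q+\delta_k^3T_{k-1}/120)\ge100\rho_k$ for all $k\ge0$. Start from $\widehat\Lambda^0=\Lambda^{-1}:=Q(1,1)$.

We construct $\Lambda^k=\mu_k(\phi_k,1)$, with $\mu_k>0$, and a critical point $(t_k,w_k)$ of type A or B for $\Lambda^k$, such that $\Lambda^k=\Lambda^{k-1}+\rho_kH(t_k,w_k)$ and

$$\delta_k/2\le\phi_k\le1,\qquad|\Lambda^k|_*\ge Q+\delta_k^3T_k/120. \tag{16}$$

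The bounds (16) hold for $k=-1$. Assume that they hold for $k-1$. Then $h:=\rho_k/\mu_{k-1}\le1/100$. The vector $\Lambda^{k-1}+\rho_kH$ is proportional to $(\phi,1)$ exactly when

$$\phi_{k-1}=\phi-h(2\phi+\phi^3)\quad\text{(type A)},\qquad\phi_{k-1}=\phi+h(3\phi^2+2\phi^4)\quad\text{(type B)}.$$

If $\phi_{k-1}<\delta_k$, use type A. The intermediate value theorem gives a solution $\phi_k\in[\phi_{k-1},2\phi_{k-1}]$. Otherwise use type B, which has a solution $\phi_k\in[\phi_{k-1}/2,\phi_{k-1}]$. In both cases the first part of (16) holds, and $\mu_k\ge\mu_{k-1}-\rho_k\ge99\rho_k$.

Put $j=2$ for type A and $j=3$ for type B. The table gives $\langle\Lambda^k,H\rangle_*=\mu_k\phi_k^j/5$ and $|H|_*^2\le10\phi_k^j$. Therefore

$$|\Lambda^k|_*^2-|\Lambda^{k-1}|_*^2=2\rho_k\langle\Lambda^k,H\rangle_*-\rho_k^2|H|_*^2\ge\rho_k\phi_k^j\left(\tfrac25\mu_k-10\rho_k\right)\ge\tfrac15\rho_k\mu_k\phi_k^3.$$

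Dividing by $|\Lambda^k|_*+|\Lambda^{k-1}|_*\le\frac83\mu_k$ gives

$$|\Lambda^k|_*-|\Lambda^{k-1}|_*\ge\tfrac3{40}\rho_k\phi_k^3\ge\rho_k\delta_k^3/120.$$

Since $\delta_k\le\delta_{k-1}$, this completes the induction.

*Convergence.* A step of type A ends with $\phi_k\le2\delta_k$, and a step of type B does not increase $\phi_k$. So $\phi_k\to0$ if type A occurs infinitely often.

Otherwise $\phi_k$ is eventually nonincreasing, and the positive first coordinate of $\Lambda^k$ eventually decreases by $3\rho_k\phi_k^2$ at each step. Then $\sum\rho_k\phi_k^2<\infty$, and $T_k\to\infty$ again forces $\phi_k\to0$.

Let $\pi_k:=\langle\Lambda^k,H(t_k,w_k)\rangle$. By (16),

$$|\pi_k|\ge\mu_k\phi_k^3\ge\delta_k^6T_k/1280\to\infty.$$

Hence $x^k:=(t_k,w_k,1/\pi_k,0)\to0$. At these points $G(x^k)=H(t_k,w_k)$ and $\nabla f(x^k)+DG(x^k)^*\Lambda^k=0$, so they form the required run. ∎

**Corollary 5.2.** *Let $\{\rho_k\}$ be nondecreasing with $\rho_{k+1}/\rho_k\to\tau_*\in[1,\infty]$. The following are equivalent.*

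*(a) $\tau_*>1$.*

*(b) For every problem with definable constraints, whenever a run of the classical method with this schedule converges to a feasible point, that point satisfies NCAKKT.*

*(c) For every polynomial problem with equality constraints, whenever such a run converges to a feasible point, that point satisfies CAKKT.*

*Proof.* If $\tau_*>1$, a tail of the run is a run of Algorithm 1 with any fixed $\tau\in(1,\tau_*)$. Theorem 4.4 then gives (b), and (b) implies (c) by Proposition 3.1.

If $\tau_*=1$, then $T_k\to\infty$. Also $T_k/\rho_k\ge\sum_{i=0}^{N-1}\rho_{k-i}/\rho_k\to N$ for each $N$. So Theorem 5.1 applies and (c) fails. ∎

By contrast, the proof of Theorem 4.2 works for every schedule with $\rho_k\to\infty$. The threshold in Corollary 5.2 is thus caused by the absence of the safeguard.

### 5.2 The shifted inequality cannot be replaced by (3)

**Example 5.1.** For arbitrary $\tau>1$ and $\sigma\in(0,1)$, we construct a $C^2$ problem and a convergent run of Algorithm 1 with the classical update. Its limit is feasible and satisfies (3), but it satisfies neither AGP nor TAKKT. The penalty is increased only when the test fails, as in [2].

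Choose an even $N\ge2$ such that $r:=\tau^{-1/(N+6)}$ satisfies $r^3>\sigma$. Set

$$\ell:=\tau r^3=r^{-N-3}>1,\qquad A:=2\ell-\frac1\ell,\qquad\beta:=3-\frac3{2\ell A}\in(0,3),\qquad\nu:=\frac{2\pi}{|\ln r|}.$$

Define the $C^2$ function

$$p(t):=\begin{cases}t^3,&t\le0,\\ At^3\exp\!\big(-\frac\beta\nu\sin(\nu\ln t)\big),&t>0.\end{cases}$$

For $t\ne0$, the quantity $e(t):=tp'(t)/p(t)$ lies in $[3-\beta,6]$. Also $p(r^k)=Ar^{3k}$ and $p'(r^k)=3r^{2k}/(2\ell)$. With $c:=2\ell A-1>0$, consider

$$\text{Minimize }\ cz,\qquad\text{subject to }\ G(t,z):=(1-zt^N)\,(p(t),p(-t))\in\mathbb R^2_-.$$

*Inequality (3) holds at the origin.* Near the origin, $\Psi=\frac12(1-zt^N)^2p(|t|)^2$. For $t\ne0$,

$$t\,\partial_t\Psi=2\Psi\left(e(|t|)-\frac{Nzt^N}{1-zt^N}\right)\ge(3-\beta)\Psi.$$

This gives (3). Since $\Psi$ is comparable to $t^6$, it even gives the classical inequality $\Psi^{5/6}\le C\|\nabla\Psi\|$.

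*The run.* Take $\rho_0=\tau$, $\widehat\Lambda^0=(2\ell,1)$, $x^0=0$ and $\varepsilon_0=c$. Then $\Lambda^0=\widehat\Lambda^0$ and $V^0=0$. For $k\ge1$, take $\rho_k=\tau^k$ and $x^k=((-r)^k,0)$.

For even $k\geq 2$ we have $\rho_kG(x^k)=\ell^k(A,-1)$, and for odd $k$ the two coordinates are exchanged. By induction, $\Lambda^k=\ell^k(2\ell,1)$ for even $k$ and $\Lambda^k=\ell^k(1,2\ell)$ for odd $k$.

For even $k\ge2$, the two components of $\nabla f(x^k)+DG(x^k)^*\Lambda^k$ are

$$\ell^k\big(2\ell\,p'(r^k)-p'(-r^k)\big)=0\qquad\text{and}\qquad c-(\ell r^{N+3})^k(2\ell A-1)=0.$$

Odd $k$ is symmetric. Finally, $V^k=-G(x^k)$. Since $V^0=0$ and $r^3>\sigma$, the test in Step 3 succeeds at $k=0$ and fails at every $k\ge1$. This agrees with the chosen parameters $\rho_k$, and $x^k\to0$.

*AGP and TAKKT fail at the origin.* Consider any sequences satisfying (2) there. Omitting indices, put $a_1=\Lambda_1p(t)$ and $a_2=\Lambda_2p(-t)$.

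The $z$-component of (2) gives $t^N(a_1+a_2)\to c$. So $t\ne0$ eventually and $a_1+a_2\to\infty$, which excludes TAKKT.

Multiplying the $t$-component by $t$ gives

$$(1-zt^N)\big(e(t)a_1+e(-t)a_2\big)-Nzt^N(a_1+a_2)\to0.$$

Hence $e(t)a_1+e(-t)a_2\to0$. One of $a_1,a_2$ is nonnegative and the other is nonpositive, and AGP would require $\min\{a_1,a_2\}\to0$. Then both would tend to zero, contradicting $a_1+a_2\to\infty$.

### 5.3 Feasibility of a single limit point is not enough

**Example 5.2.** In alternative (i) of Theorem 4.4, another limit point may be feasible and fail even AKKT. Let $h(t):=\tau+1-(\tau+2)(3t^2-2t^3)$, and minimize $-z$ subject to $h(t)+z^2/2\le0$. Note that $h(0)=\tau+1$, $h(1)=-1$ and $h'(0)=h'(1)=0$.

Use the classical update with $\widehat\Lambda^0=\Lambda^{-1}=0$. Let $\rho_{k+1}=\rho_k$ if the test succeeds, and $\rho_{k+1}=\tau\rho_k$ otherwise. Put $t_k=0$ for even $k$ and $t_k=1$ for odd $k$. Let $\Lambda^k$ be the unique positive root of

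$$\Lambda=\Lambda^{k-1}+\rho_k\Big(h(t_k)+\frac1{2\Lambda^2}\Big).$$

Then $x^k=(t_k,1/\Lambda^k)$ is exactly stationary for the $k$-th subproblem.

For even $k$ we have $\Lambda^k\ge\Lambda^{k-1}+(\tau+1)\rho_k$ and $\Lambda^{k+1}\ge\Lambda^k-\tau\rho_k\ge\Lambda^{k-1}+\rho_k$. Thus $\Lambda^k\to\infty$, and the limit points are $(0,0)$ and $(1,0)$. The first is linearly infeasible. At the second the constraint is inactive and $\nabla f\ne0$, so AKKT fails.

## 6 Strength of the convergence result

By [2, Theorem 7.2], each limit point in alternative (ii) of Theorem 4.4 is a KKT point if it satisfies CAKKT-regularity, a constraint qualification weaker than Robinson's.

The rates of Theorem 4.6 also give the KKT conditions under the error bound. This does not follow from CAKKT: the origin in Example 3.1 satisfies CAKKT and the error bound, but it is not a KKT point. For the safeguarded method in NLP, KKT convergence under the error bound is established in [5].

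**Theorem 6.1.** *Under the hypotheses of Theorem 4.6(b), let $\bar x$ be a limit point near which $DG$ is Hölder continuous. Then there is $\bar\Lambda\in\mathcal K^\circ$ with $\nabla f(\bar x)+DG(\bar x)^*\bar\Lambda=0$ and $\langle\bar\Lambda,G(\bar x)\rangle=0$.*

*Proof.* Work along a subsequence with $x^k\to\bar x$. If $\{\rho_k\}$ is bounded, use Lemma 4.1 and pass to the limit in (9) along a further subsequence.

Otherwise let $\alpha\in(0,1]$ be a Hölder exponent of $DG$, and put $r_k=\rho_k^{-1/3}$. Estimate (15) with $\gamma=\alpha/4$ gives

$$R_k=o(r_k)\qquad\text{and}\qquad\|\Lambda^k\|r_k^\alpha\to0.$$

Let $w^k:=DG(x^k)^*\Lambda^k$, so that $w^k\to-\nabla f(\bar x)$. Let $z^k=x^k+r_kp^k$ be a point of $\Omega$ nearest to $x^k+r_kw^k$. The error bound gives

$$\|w^k-p^k\|\le\|w^k\|+\kappa\|V^k\|/r_k=\|w^k\|+o(1).$$

Hence $\{p^k\}$ is bounded and $\|p^k\|^2\le2\langle w^k,p^k\rangle+o(1)$.

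We have $\langle\Lambda^k,G(z^k)\rangle\le0$, and (9) gives $-\langle\Lambda^k,G(x^k)\rangle=\langle\Lambda^k,V^k\rangle\le R_k$. Therefore

$$r_k\langle w^k,p^k\rangle=\langle\Lambda^k,G(z^k)-G(x^k)\rangle+O(\|\Lambda^k\|r_k^{1+\alpha})\le o(r_k).$$

It follows that $p^k\to0$. The vector $w^k-p^k$ is a proximal normal to $\Omega$ at $z^k$, and $z^k\to\bar x$. So $-\nabla f(\bar x)$ belongs to the limiting normal cone $N_\Omega(\bar x)$.

Finally, the error bound is equivalent to calmness of $y\mapsto\{x:G(x)+y\in\mathcal K\}$ at $(0,\bar x)$. By [14, Theorem 4.1], calmness implies

$$N_\Omega(\bar x)\subset DG(\bar x)^*\big(\mathcal K^\circ\cap\{G(\bar x)\}^\perp\big).\qquad∎$$

## 7 Final remarks

Safeguarding imposes a growth bound on the multiplier estimates. We have shown that, for definable constraints, the usual penalty rule produces the required bound by itself on every bounded run without linearly infeasible limit points. The conclusions of [2] then hold for the classical method, in a stronger form.

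Theorem 4.4 has hypotheses that the safeguarded theorem does not need. Section 5 shows that geometric penalty growth, a hypothesis stronger than (3), and the exclusion of alternative (i) cannot simply be omitted. Three questions remain open. We do not know how far boundedness of the iterates can be relaxed. Our exponent $\gamma$ is not explicit in terms of the degrees of polynomial data. Finally, our counterexamples use stationary points of the subproblems, as Step 1 permits, and we have not determined whether slower penalty growth suffices when local minimizers are computed.
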